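# A Forced Burgers Equation and the Weyl Law for the Feature Spectrum of a Deep Shaped ReLU Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the eigenvalue decay of the feature covariance of a deep shaped ReLU network at initialization. The inputs are sampled from a $D$-dimensional surface, and the depth $d$, width $n$ and sample size $m$ diverge jointly. Infinite-width ReLU kernels have eigenvalues of order $k^{-1-3/D}$ at every depth. We prove that the finite network has this decay only while the spectral clock $\tau=kd/n$ stays bounded. For $n/d\ll k\ll\min\{n,m\}$, with a logarithmic margin when $D=1$, the exponent is larger by exactly one. More precisely, the $k$th eigenvalue is asymptotic to $(n/d)\,k^{-2-3/D}$ times an explicit constant, determined by a weighted volume of the last hidden layer. The proof derives a forced Burgers equation for the log-determinant and solves it by characteristics. As an application, we obtain the exact learning curve of a toy random feature model.

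## 1 Introduction

On low-dimensional data, the feature covariance of a neural network has a power-law spectrum, whose exponent controls how fast a readout can learn. We study this exponent for the deep network

$$
h_0(x)=(1,\iota(x)),\qquad h_{\ell+1}(x)=\frac1{\sqrt n}\,\varphi\big(W_\ell h_\ell(x)\big),\qquad \varphi(y)=\sqrt{1-\epsilon}\,y+\sqrt\epsilon\,|y|,
\tag{1.1}
$$

for $0\le\ell<d$. Here $\iota$ is a fixed $C^2$ embedding of $U=[0,1]^D$ in a Euclidean space. The matrices $W_\ell$ have $n$ rows and independent $\mathcal N(0,1)$ entries, and $\epsilon$ is of order $1/d$. This is the shaped ReLU of [2, 3], which keeps a deep network nonlinear without collapsing its inputs.

The inputs $x_1,\dots,x_m$ are sampled independently from a positive continuous density $p$ on $U$. The feature covariance is

$$
\Phi_\ell=\frac1m\big[\langle h_\ell(x_i),h_\ell(x_j)\rangle\big]_{i,j=1}^m ,
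$$

with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.

Two existing theories suggest different answers. At infinite width, Bietti and Bach [5] showed that depth does not affect the decay. For ReLU networks on a $D$-dimensional sphere, $\lambda_k$ has order $k^{-\alpha}$ at every fixed depth, where

$$
\alpha=1+3/D .
$$

For linear networks, Li, de Dios Pont, Nica and Roy [1] showed that depth drives the eigenvalues by a geometric Dyson Brownian motion. Its repulsion changes the whole spectrum on the clock $dm/n$. They leave open both the nonlinear case, where eigenvalues and eigenvectors are coupled, and the joint limit of $d,n,m$.

We treat the nonlinear network in the joint limit and show how the two pictures fit together. Informally, the repulsion in [1] damps the $k$th eigenvalue at rate $k/n$ per layer, while the kinks of $\varphi$ replenish it. Each eigenvalue therefore has its own clock

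$$
\tau=kd/n .
$$

When $\tau$ is large, only the last $n/k$ of the $d$ layers contribute, which costs a factor $1/\tau$.

### 1.1 Main Results

All limits are taken along sequences such that

$$
d\to\infty,\quad d=O(n),\quad d\epsilon\to a\in(0,\infty),\quad k\to\infty,\quad \frac kn\to0,\quad \frac km\to0 .
\tag{1.2}
$$

When $D=1$ we also require $\log k=O(\min\{d,n/k\})$.

The constant in the main theorem is geometric. Let $\hat h_\ell=h_\ell/|h_\ell|$, and let $g_\ell=(\nabla\hat h_\ell)^\top\nabla\hat h_\ell$ be the angular metric that layer $\ell$ induces on $U$. It is defined almost everywhere. Writing $\omega_D$ for the volume of the unit ball, set

$$
\mathcal V_\ell=\int_U\big(p\,|h_\ell|^2\big)^{\frac D{D+3}}(\det g_\ell)^{\frac3{2D+6}}\,dx,\qquad
\mathcal C_\ell=b_D\Big(\frac{\omega_D\mathcal V_\ell}{(2\pi)^D}\Big)^{\alpha},
$$

$$
b_D=2^{D+2}\pi^{(D-3)/2}\,\Gamma\Big(\frac{D+3}2\Big),\qquad \chi(s)=\Big(\frac{\pi/s}{\sin(\pi/s)}\Big)^{s}.
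$$

**Theorem 1.1 (Weyl Law).** *If $\tau\to\infty$, then*

$$
\lambda_k(\Phi_d)=(1+o_P(1))\;\frac{2a\,\chi(\alpha)}{\chi(\alpha+1)}\;\mathcal C_d\;\frac nd\;k^{-2-3/D}.
$$

*The variables $\mathcal C_d$ and $1/\mathcal C_d$ are tight. If $d/n\to0$, then $\mathcal C_d$ converges in probability to the deterministic constant $\mathcal C_0$.*

The next result covers all values of $\tau$ and locates the change of exponent.

**Theorem 1.2 (Broken Power Law).** *The variables $(1+\tau)k^\alpha\lambda_k(\Phi_d)$ and their reciprocals are tight. That is, in probability,*

$$
\lambda_k(\Phi_d)\asymp\frac{k^{-1-3/D}}{1+kd/n}.
$$

Thus the infinite-width decay holds up to index $n/d$, far below the rank bound $n$. When depth is proportional to width, it holds for no diverging $k$ in the range (1.2). Since $m$ may grow arbitrarily fast, both theorems also apply to the population covariance $\int h_dh_d^\top p\,dx$.

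Finally, consider the feature-teacher model of [1, Section 4.4]. The signal $f_*$ has conditional law $\mathcal N(0,m\Phi_d)$, and it is observed with independent Gaussian noise of variance $\sigma^2$. Let $\mathcal E_m$ be the conditional mean squared error, per design point, of ridge regression with the Bayes-optimal ridge $\sigma^2$.

**Corollary 1.3 (Learning Curve).** *Suppose $d/n\to T>0$, $d\epsilon\to a\in(0,\infty)$, $m\to\infty$ and $m\le n^2$. Then*

$$
\mathcal E_m=(1+o_P(1))\Big(\frac{2a\chi(\alpha)\,\mathcal C_d}{T}\Big)^{\frac D{2D+3}}\Big(\frac{\sigma^2}m\Big)^{\frac{D+3}{2D+3}} .
$$

This exponent exceeds $1/2$ in every dimension. A spectrum of order $k^{-\alpha}$ gives the exponent $3/(D+3)$ for the corresponding teacher.

Section 2 follows the log-determinant through the layers. Section 3 shows that the nonlinearity acts as a constant forcing near the last layer. Section 4 derives and solves the forced Burgers equation, and Section 5 lists open problems. Moment estimates and symbol calculations are collected in the appendices.

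### 1.2 Related Work

The decay of infinite-width ReLU kernels was computed in [4] for one layer and in [5] for any fixed depth. At finite width, Paquette, Xiao and Zhu [6] prove that one polynomial random feature layer preserves a power-law exponent, up to logarithms. Fixed-depth spectra for nearly orthogonal inputs are described in [7].

The shaped covariance SDE for a fixed number of inputs is due to Li, Nica and Roy [2]. The ratio $dm/n$ appears as an effective depth in Bayesian networks [8, 9]. The unforced Burgers equation and its derivation from the linear network are in [1], which is our starting point.

A linear covariance diffusion with constant forcing is a matrix Kesten process. Its stationary law is inverse Wishart, by work of Rider and Valkó [11] and Gautié, Bouchaud and Le Doussal [12], extending Dufresne's identity [10]. That model motivated our argument. In the network, however, the forcing is a nonlinear function of the state and changes at every layer.

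We also use several classical ideas. Phase-space formulas for eigenvalues of integral operators go back to Widom [13] and Birman and Solomyak [14]. The expected determinant identity behind Lemma 2.2 appears in [15]. Hamilton–Jacobi equations for regularized log-determinants are used in [16].

## 2 The Covariance Chain and Its Log-Determinant

Let $\mathcal F_\ell$ be generated by the sample and $W_0,\dots,W_{\ell-1}$. For an independent standard Gaussian vector $\mathbf w$, put $f(x)=\langle\mathbf w,h_\ell(x)\rangle$ and $\mathbf f=m^{-1/2}(f(x_i))_{i\le m}$. Let $\mathbf a$ be the entrywise absolute value of $\mathbf f$.

Given $\mathcal F_\ell$, the matrix $\Phi_{\ell+1}$ is the average of $n$ independent copies of $\varphi(\mathbf f)\varphi(\mathbf f)^\top$. The symmetry $\mathbf w\mapsto-\mathbf w$ gives

$$
\mathbb E[\Phi_{\ell+1}\mid\mathcal F_\ell]=(1-\epsilon)\Phi_\ell+\epsilon Q_\ell,\qquad Q_\ell:=\mathbb E[\mathbf a\mathbf a^\top\mid\mathcal F_\ell].
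\tag{2.1}
$$

We call $Q_\ell$ the forcing. Throughout,

$$
\gamma=k/n,\qquad R=k^{1/D},\qquad z_k=\epsilon n\,k^{-\alpha-1},
$$

so that $R^{-3}=k^{1-\alpha}$. Constants may depend on $D,\iota,p,a$ and $\sup d/n$. Estimates are asserted for all sufficiently large members of the sequence. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Frobenius norms.

For $A\succeq0$ let $\operatorname{ld}(A)=\log\det(I+A)$. This function is increasing, concave, subadditive and $1$-Lipschitz in trace norm. It satisfies $\operatorname{Tr}A(I+A)^{-1}\le\operatorname{ld}(A)\le\operatorname{Tr}A$. If $\Pi$ is an orthogonal projection of corank $r$ and $0<\eta\le1$, then interlacing gives

$$
0\le\operatorname{ld}(A)-\operatorname{ld}(\Pi A\Pi)\le\sum_{j\le r}\log(1+\lambda_j(A))\le r\log\frac1\eta+\operatorname{ld}(\eta A).
\tag{2.2}
$$

Divide $U$ into $\varrho^D$ equal cubes. Let $\mathcal L_\varrho\subset\mathbb R^m$ consist of the restrictions to the sample of functions that are affine on each cube. Its dimension is at most $(D+1)\varrho^D$. Let $P_\varrho^\perp$ project onto its orthogonal complement. The following lemma is proved in Appendix A.

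**Lemma 2.1 (Piecewise Affine Approximation).** *Uniformly in $\ell\le d$ and $\varrho\ge1$,*

$$
\mathbb E\operatorname{Tr}(\Phi_\ell+Q_\ell)\le C,\qquad\mathbb E\operatorname{Tr}P_\varrho^\perp(\Phi_\ell+Q_\ell)\le C\varrho^{-3}.
$$

*If $\varrho\le\min\{n,m\}$, then $\mathbb E|P_\varrho^\perp\mathbf a|^4\le C\kappa_\varrho\varrho^{-6}$, where $\kappa_\varrho=1$ for $D\ge2$ and $\kappa_\varrho=\log(2\varrho)$ for $D=1$.*

Let $A$ be $\Phi_\ell$, $Q_\ell$, or a deterministic convex combination of the matrices $\mathbb E[Q_\ell\mid\mathcal F_0]$. The min-max principle and Jensen's inequality then give

$$
\mathbb E\sum_{i\ge j}\lambda_i(A)\le Cj^{1-\alpha},\qquad\mathbb E\lambda_j(A)\le Cj^{-\alpha},\qquad\mathbb E\operatorname{ld}(tA)\le Ct^{1/\alpha}.
\tag{2.3}
$$

### 2.1 The Effect of One Layer

Let $\xi_1,\dots,\xi_n$ be independent copies of a random vector $\xi$. Put $\Sigma=\mathbb E\xi\xi^\top$ and $\hat\Sigma=\frac1n\sum_i\xi_i\xi_i^\top$.

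**Lemma 2.2 (Expected Determinant).** *For $B\succ0$ and $w\ge0$,*

$$
\mathbb E\det(B+\hat\Sigma)\le e^{(w+1/2)^2/2n}\det(B+e^{-w/n}\Sigma).
$$

*Proof.* After a congruence we may take $B=I$. Let $e_j$ be the $j$th elementary symmetric function of the eigenvalues. Expanding determinants gives $\mathbb E|\xi_1\wedge\dots\wedge\xi_j|^2=j!\,e_j(\Sigma)$. By the Cauchy–Binet formula,

$$
\mathbb Ee_j(\hat\Sigma)=\frac{n(n-1)\cdots(n-j+1)}{n^j}\,e_j(\Sigma)\le e^{-j(j-1)/2n}e_j(\Sigma).
$$

Now use $-j(j-1)/2\le(w+1/2)^2/2-jw$ and sum over $j$. ∎

This upper bound is sharp for nearly Gaussian vectors.

**Lemma 2.3 (One-Layer Expansion).** *Suppose $\xi=\xi'+\xi''$, where $\xi'$ is centered Gaussian with covariance at most $\Sigma$. Suppose $B\succeq I$ and $\operatorname{Tr}\Sigma\le Kk$. Define*

$$
N=\operatorname{Tr}\Sigma(B+\Sigma)^{-1},\qquad\Delta=\log\det(B+\hat\Sigma)-\log\det(B+\Sigma)+\frac{N^2}{2n}.
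$$

*Then, with $\omega=C_K(\gamma^{1/16}+k^{-1})$ and $\Theta=\mathbb E|\xi''|^4/(k^2\gamma)$,*

$$
\log\mathbb Ee^\Delta\le\omega k\gamma,\qquad\mathbb E\Delta\ge-\omega(1+\Theta)k\gamma .
$$

*Proof.* Let $\zeta=(B+\Sigma)^{-1/2}\xi$ and $S=\mathbb E\zeta\zeta^\top\preceq I$, so that $\operatorname{Tr}S=N\le Kk$. Apply Lemma 2.2 with $w=N$. Since

$$
\log\det\big(I-(1-e^{-N/n})S\big)\le-\frac{N^2}n+\frac{N^3}{2n^2},
$$

we obtain $\log\mathbb Ee^\Delta\le(N+1/4)/2n+N^3/2n^2$. This proves the first claim.

For the second, put $X=\frac1n\sum_i\zeta_i\zeta_i^\top-S$, so that $\Delta=\log\det(I+X)+N^2/2n$. Let $\delta=\gamma^{1/16}$, and let $r$ count the eigenvalues of $X$ below $-\delta$.

For $x\ge-\delta$ we have $\log(1+x)\ge x-x^2/(2-2\delta)$. For the remaining eigenvalues use $I+X\succeq I-S$. The eigenvalues of $(I-S)^{-1}$ are those of $I+B^{-1}\Sigma$, and $\operatorname{Tr}B^{-1}\Sigma\le Kk$. The last inequality of (2.2), with $\eta=\gamma^2$, therefore yields

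$$
\log\det(I+X)\ge\operatorname{Tr}X-\frac{\operatorname{Tr}X^2}{2(1-\delta)}-2r\log\frac1\gamma-Kk\gamma^2 .
\tag{2.4}
$$

We have $\mathbb E\operatorname{Tr}X=0$. The Gaussian part $\zeta'$ of $\zeta$ has covariance at most $S$, and $|\zeta-\zeta'|\le|\xi''|$. Hence

$$
n\,\mathbb E\operatorname{Tr}X^2\le\mathbb E|\zeta|^4\le(1+\delta)^3(N^2+2N)+(2/\delta)^3\Theta k^2\gamma .
\tag{2.5}
$$

It remains to bound $\mathbb Er$. Let $b=k\gamma^{-1/4}$, and define $\bar S,\bar X$ using the truncated vector $\bar\zeta=\zeta\mathbf 1\{|\zeta|^2\le b\}$. Then $X\succeq\bar X-(S-\bar S)$, and

$$
\operatorname{Tr}(S-\bar S)\le C\big(b^{-5}\mathbb E|\zeta'|^{12}+b^{-1}\mathbb E|\xi''|^4\big)\le C_K(1+\Theta)k\gamma^{5/4}.
$$

The matrix $Z=\bar\zeta\bar\zeta^\top-\bar S$ satisfies $\|Z\|\le b$ and $\mathbb EZ^2\preceq b\bar S$. Expanding the fourth power gives

$$
\mathbb E\operatorname{Tr}\bar X^4\le n^{-3}\mathbb E\operatorname{Tr}Z^4+3n^{-2}\operatorname{Tr}\big[(\mathbb EZ^2)^2\big]\le4N\gamma^{3/2}.
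$$

Since $r\le(2/\delta)^4\operatorname{Tr}\bar X^4+(2/\delta)\operatorname{Tr}(S-\bar S)$, we get $\mathbb Er\le C_K(1+\Theta)k\gamma^{9/8}$. Substituting this and (2.5) into (2.4) proves the claim. ∎

### 2.2 Summation over Layers

The improved exponent first appears as an upper bound.

**Proposition 2.4 (A Priori Bound).** *For every fixed $t>0$,*

$$
\limsup\ \max_{\ell\le d}\ k^{-1}\,\mathbb E\operatorname{ld}(t\Phi_\ell/z_k)\le Ct^{1/(\alpha+1)},
$$

*where $C$ does not depend on $t$.*

*Proof.* Let $z=z_k/t$ and $j=kt^{1/(\alpha+1)}$. Eventually $1\le j\le n$. Condition on $\mathcal F_0$, and define

$$
t_i=\Big(1+\frac{(\ell-i)j}n\Big)^{-2},\qquad A=\epsilon\sum_{i<\ell}t_i\,\mathbb E[Q_i\mid\mathcal F_0],\qquad B=zI+A .
$$

Put $G_i=\log\det(B+t_i\Phi_i)-\log\det B$ and $w_i=n\log(t_{i+1}/t_i)$. Lemma 2.2, Jensen's inequality and (2.1) give

$$
\mathbb E[G_{i+1}\mid\mathcal F_i]\le G_i+\epsilon t_i\operatorname{Tr}B^{-1}Q_i+\frac{w_i^2+1/4}n .
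$$

Since $w_i\le2j/(1+(\ell-i-1)j/n)$, we have $\sum_iw_i^2/n\le8j$. The trace terms sum, in conditional expectation, to $\operatorname{Tr}B^{-1}A\le\operatorname{ld}(A/z)$. Also $\operatorname{ld}(\Phi_\ell/z)\le G_\ell+\operatorname{ld}(A/z)$. Therefore

$$
\mathbb E\operatorname{ld}(\Phi_\ell/z)\le\mathbb E\operatorname{ld}(\Phi_0/z)+2\,\mathbb E\operatorname{ld}(A/z)+8j+\frac d{4n}.
$$

The first term is $O(\log k)$, because $\Phi_0$ has bounded rank and norm. Since $\sum_{i<\ell}t_i\le n/j$, (2.3) bounds the second term by $C(\epsilon n/jz)^{1/\alpha}=Cj$. ∎

For sharp estimates we work in a *window* of layers $\ell_0=d-J\le\ell\le d$. Given $\beta>0$ and an $\mathcal F_{\ell_0}$-measurable orthogonal projection $\Pi$, set

$$
z=\frac{\epsilon k^{-\alpha}}\beta,\qquad X_\ell=\frac{\Pi\Phi_\ell\Pi}z,\qquad Y_\ell=k^\alpha\,\Pi Q_\ell\Pi,\qquad\Sigma_\ell=(1-\epsilon)X_\ell+\beta Y_\ell .
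$$

Then $\mathbb E[X_{\ell+1}\mid\mathcal F_\ell]=\Sigma_\ell$. We call the window *admissible* if:

- $J\asymp\min\{d,n/k\}$ and $\beta J=O(1)$;
- $\Pi$ annihilates $\mathcal L_\varrho$ for some deterministic $\varrho\asymp R$;
- $\mathbb E\operatorname{Tr}X_{\ell_0}=O(k)$.

**Proposition 2.5 (Evolution in a Window).** *In an admissible window,*

$$
\max_\ell\mathbb E\operatorname{Tr}(X_\ell+Y_\ell)=O(k),\qquad\max_\ell\operatorname{Tr}(X_\ell+\Sigma_\ell)=O_P(k).
$$

*Fix $t>0$ and $\mathcal F_{\ell_0}$-measurable matrices $B_\ell\succeq I$, and put $N_\ell=\operatorname{Tr}t\Sigma_\ell(B_\ell+t\Sigma_\ell)^{-1}$. Then the partial sums of*

$$
\Delta_\ell=\log\det(B_\ell+tX_{\ell+1})-\log\det(B_\ell+t\Sigma_\ell)+\frac{N_\ell^2}{2n}
$$

*are $o_P(k)$, uniformly over the window.*

*Proof.* Lemma 2.1 gives $\mathbb E\operatorname{Tr}Y_\ell=O(k)$. The process

$$
\operatorname{Tr}X_\ell+\beta\,\mathbb E\Big[\sum_{j=\ell}^{d}\operatorname{Tr}Y_j\,\Big|\,\mathcal F_\ell\Big]
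$$

is a nonnegative supermartingale with mean $O(k)$. It dominates both $\operatorname{Tr}X_\ell$ and $\operatorname{Tr}\Sigma_\ell$. This proves the first two bounds.

On the event $\mathcal A_\ell=\{t\operatorname{Tr}\Sigma_\ell\le Kk\}$, apply Lemma 2.3 conditionally, with

$$
\xi'=\sqrt{t(1-\epsilon)/z}\;\Pi\mathbf f,\qquad\xi''=\sqrt{t\beta k^\alpha}\;\Pi\mathbf a .
$$

Write $\Theta_\ell$ for the resulting value of $\Theta$. Lemma 2.1 gives $\gamma\sum_\ell\mathbb E\Theta_\ell=O(J\beta^2\kappa_\varrho)=O(1)$. This is where the extra assumption for $D=1$ is used. We also have $J\gamma=O(1)$.

Let $S_j$ be the partial sums of $(\Delta_\ell-\omega k\gamma)\mathbf 1_{\mathcal A_\ell}$. By Lemma 2.3, $S_j$ is a supermartingale with $\mathbb Ee^{S_j}\le1$ and $\mathbb ES_j\ge-o(k)$. Hence $\max_j\mathbb E|S_j|=o(k)$, and Doob's inequality gives $\max_j|S_j|=o_P(k)$. Finally let $K\to\infty$. ∎

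## 3 The Forcing Term and Its Spectrum

Let $\theta_\ell(x,x')$ be the angle between $h_\ell(x)$ and $h_\ell(x')$. The arc-cosine formula [17] shows that $mQ_\ell$ is the Gram matrix of the kernel

$$
|h_\ell(x)|\,|h_\ell(x')|\sum_{j\ge0}c_j\cos^{2j}\theta_\ell(x,x'),\qquad\sum_{j\ge0}c_j\rho^{2j}=\frac2\pi\big(\sqrt{1-\rho^2}+\rho\arcsin\rho\big).
$$

The second derivative of the last function is $\frac2\pi(1-\rho^2)^{-1/2}$. Hence $c_j>0$ and $c_j\sim j^{-5/2}/(2\pi^{3/2})$.

For $M\ge2$, split $Q_\ell=Q_\ell^{\rm lo}+Q_\ell^{\rm mid}+Q_\ell^{\rm hi}$ according to

$$
j<R^2/M,\qquad R^2/M\le j\le MR^2,\qquad j>MR^2 .
$$

All three parts are positive semidefinite. The middle part is localized at distance $1/R$ and can be computed from the metric. The following lemma is proved in Appendix B.

**Lemma 3.1 (Intermediate Degrees).** *Fix $M\ge2$ and $v>0$. The following statements hold uniformly in the layers, with bounds that do not depend on the choice of $k$ and $m$ in (1.2).*

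1. *There is a function $\omega_M(\delta)$, tending to $0$ as $\delta\to0$, such that*
$$
\limsup\max_{|\ell-\ell'|\le\delta n}k^{\alpha-1}\,\mathbb E\|Q^{\rm mid}_\ell-Q^{\rm mid}_{\ell'}\|_1\le\omega_M(\delta).
$$
2. *We have $k^{-1}\operatorname{ld}(vk^\alpha Q_\ell^{\rm mid})=\Lambda_{M,\ell}(v)+o_P(1)$, where $\Lambda_{M,\ell}(v)$ and its reciprocal are tight, and*
$$
\lim_{M\to\infty}\limsup\ \mathbb E\big|\Lambda_{M,\ell}(v)-\alpha(\chi(\alpha)\,\mathcal C_\ell v)^{1/\alpha}\big|=0 .
$$
3. *The variables $\mathcal C_\ell^{\pm1}$ are tight. If $|\ell-\ell'|/n\to0$, then $\mathcal C_\ell-\mathcal C_{\ell'}\to0$ in probability.*

The low degrees are the main difficulty, because they inherit the roughness of $h_\ell$ from all previous layers. Proposition 2.4 will show that, when $\tau\to\infty$, this roughness is concentrated in $o(k)$ directions.

A family of random variables indexed by an additional parameter $\eta$ is *negligible* if it tends to zero in probability when we first take the limit (1.2) and then let $\eta\to0$. Write

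$$
\Lambda(v)=\alpha(\chi(\alpha)\,\mathcal C_dv)^{1/\alpha}.
$$

**Proposition 3.2 (Freezing the Forcing).** *Suppose $\tau\to\infty$. Fix $L>0$, and take $J=\lfloor L/\gamma\rfloor$ and $\beta=\gamma$, so that $z=z_k$. For every $\eta\in(0,1)$ there are a projection $\Pi$ making the window admissible and an $\mathcal F_{\ell_0}$-measurable matrix $0\preceq\bar Y\preceq Y_{\ell_0}$ such that*

$$
\max_{\ell_0\le\ell\le d}\mathbb E\|Y_\ell-\bar Y\|_1\le\eta k .
$$

*Moreover, for all fixed $v,t>0$, the following differences are negligible:*

$$
k^{-1}\operatorname{ld}(v\bar Y)-\Lambda(v),\qquad k^{-1}\operatorname{ld}(t\Phi_d/z)-k^{-1}\operatorname{ld}(tX_d).
$$

*Proof.* Note that $J/d\to0$, so the window lies inside the network.

*Step 1: the projection.* We use three parameters $\eta_1,b,t_0$, to be chosen later. Divide $U$ into $b^D$ coarse cubes. Let $\varrho$ be the least multiple of $b$ exceeding $\eta_1R$, so that the $\varrho^D$ fine cubes refine the coarse ones.

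Let $\mathcal S_0$ be spanned by the eigenvectors of $\Phi_{\ell_0}$ with eigenvalues above $z/t_0$, and put $\mathcal S_1=\mathcal S_0+\mathcal L_\varrho$. Let $\mathcal S$ be spanned by the products of elements of $\mathcal S_1$ with indicators of coarse cubes. Take $\Pi$ to be the projection onto $\mathcal S^\perp$.

We have $\dim\mathcal S_0\le2\operatorname{ld}(t_0\Phi_{\ell_0}/z)$. Proposition 2.4 therefore gives

$$
\mathbb E\dim\mathcal S\le C\big(\eta_1^D+b^Dt_0^{1/(\alpha+1)}\big)k .
\tag{3.1}
$$

The eigenvalues of $\Phi_{\ell_0}$ that are at most $z/t_0$ sum to at most $(2z/t_0)\operatorname{ld}(t_0\Phi_{\ell_0}/z)$, which has mean $O(zk)$. Let $P^\perp$ project onto $\mathcal S_1^\perp$. By (2.1) and Lemma 2.1, throughout the window,

$$
\mathbb E\operatorname{Tr}P^\perp\Phi_\ell\le O(zk)+C\epsilon J\varrho^{-3}=O(zk)=O(R^{-3}/\tau).
\tag{3.2}
$$

In particular, the window is admissible.

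*Step 2: the low degrees.* The matrix $mQ^{\rm lo}_\ell$ is the Gram matrix of the vectors $\psi(h_\ell(x_i))$, where

$$
\psi=\bigoplus_{j<R^2/M}\sqrt{c_j}\,\psi_j,\qquad\psi_j(h)=|h|\,(h/|h|)^{\otimes2j}.
$$

Thus $\operatorname{Tr}\Pi Q_\ell^{\rm lo}$ is the mean squared distance, over the sample, from $\psi\circ h_\ell$ to the vector-valued functions with coordinates in $\mathcal S$.

Differentiating along great circles and using homogeneity gives $\|\psi_j'\|\le C\sqrt{j+1}$ and $\|\psi_j''(h)\|\le C(j+1)/|h|$. Put $s=|\tilde h-h|/|h|$. Use the second derivative when $s\le1/2$ and the first derivative otherwise. Since $\sum_jc_j\min\{j+1,(j+1)^2s^2\}\le Cs$, we obtain

$$
\|\psi'\|\le C,\qquad\|\psi'(\tilde h)-\psi'(h)\|^2\le Cs,
$$

$$
|\psi(\tilde h)-\psi(h)-\psi'(h)(\tilde h-h)|^2\le C\Big(1+\frac R{\sqrt M}\Big)\frac{|\tilde h-h|^4}{|h|^2}.
$$

Write $h=h_\ell$. Let $c$ and $\bar c$ be the centers of the fine and coarse cubes containing $x$, and put $\mathsf r(x)=h(x)-h(c)-\nabla h(c)(x-c)$. Up to a function that is affine on every fine cube, $\psi(h(x))$ equals

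$$
\psi'(h(\bar c))\,\mathsf r(x)+\big[\psi'(h(c))-\psi'(h(\bar c))\big]\mathsf r(x)+e(x),
$$

where $e(x)$ is the Taylor remainder of $\psi$ at $h(c)$.

By Lemma A.1(a,c) and Cauchy–Schwarz, the second term has mean square at most $Cb^{-1}\varrho^{-3}$. The third has mean square at most $C(1+R/\sqrt M)\varrho^{-4}$.

On each coarse cube, the first term is a constant bounded linear map applied to $\mathsf r$. Also, $\mathsf r-h$ has coordinates in $\mathcal L_\varrho$. By the definition of $\mathcal S$, the squared distance of the first term from functions with coordinates in $\mathcal S$ is at most $C\operatorname{Tr}P^\perp\Phi_\ell$.

Combine these bounds with (3.2) and with $\mathbb E\operatorname{Tr}Q_\ell^{\rm hi}\le CM^{-3/2}R^{-3}$. This gives

$$
R^3\,\mathbb E\operatorname{Tr}\Pi(Q_\ell^{\rm lo}+Q_\ell^{\rm hi})\le C\big(b^{-1}\eta_1^{-3}+M^{-1/2}\eta_1^{-4}+M^{-3/2}\big)+o(1).
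\tag{3.3}
$$

*Step 3: choice of parameters.* Choose $\eta_1$ small, then $b$ and $M\ge1/\eta$ large, then $t_0$ small. We can make (3.1) at most $\eta k$ and (3.3) at most $\eta/2$.

Set $\bar Y=k^\alpha\Pi Q^{\rm mid}_{\ell_0}\Pi$. Since $J/n\to0$, Lemma 3.1(1) gives the trace-norm bound. By (2.2), (2.3) and Proposition 2.4, inserting $\Pi$ changes each normalized log-determinant in mean by at most

$$
\eta\log(1/\eta)+C(\eta v)^{1/\alpha}+C(\eta t)^{1/(\alpha+1)}+o(1).
$$

Lemma 3.1(2,3) completes the proof. ∎

## 4 The Forced Burgers Equation and the Weyl Law

We first identify the limiting log-determinant.

**Proposition 4.1 (Limiting Log-Determinant).** *If $\tau\to\infty$, then for every $t>0$,*

$$
k^{-1}\operatorname{ld}(t\Phi_d/z_k)=\Psi(t)+o_P(1),
$$

*where*

$$
\Psi(t)=\inf_{y>0}\Big\{\Lambda(ty)+\frac2y\Big\}=(\alpha+1)\big(2\chi(\alpha)\,\mathcal C_dt\big)^{1/(\alpha+1)}.
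$$

*Proof.* The second expression for $\Psi$ follows by differentiating in $y$. Fix $L$, take the window of Proposition 3.2, and define

$$
F_\ell(u,v)=k^{-1}\operatorname{ld}(e^uX_\ell+v\bar Y).
$$

For $v>0$, differentiating the determinant gives

$$
0\le\partial_u^2F_\ell\le\partial_uF_\ell\le F_\ell,\qquad0\le\partial_vF_\ell\le\frac{\operatorname{ld}(v\bar Y)}{kv},\qquad\max\big\{v|\partial_v^2F_\ell|,\ |\partial_u\partial_vF_\ell|\big\}\le\partial_vF_\ell .
\tag{4.1}
$$

*Step 1: the discrete equation.* Fix $u$ and $v>0$. Apply Proposition 2.5 with $t=e^u$ and $B_\ell=B=I+v\bar Y$. We have

$$
\sum_\ell\mathbb E\|\Sigma_\ell-X_\ell-\gamma\bar Y\|_1\le O(\epsilon Jk)+L\eta k=(L\eta+o(1))k .
$$

Hence we may replace $k^{-1}\log\det(B+e^u\Sigma_\ell)$ by $F_\ell(u,v+\gamma e^u)$, with negligible total error. By (4.1), the latter equals $F_\ell+\gamma e^u\partial_vF_\ell$, with total error $o_P(1)$.

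The map $A\mapsto\operatorname{Tr}A(B+A)^{-1}$ is $1$-Lipschitz in trace norm on positive semidefinite matrices. Therefore

$$
|N_\ell/k-\partial_uF_\ell|\le e^uk^{-1}(\epsilon\operatorname{Tr}X_\ell+\gamma\operatorname{Tr}Y_\ell).
$$

Both $N_\ell/k$ and $\partial_uF_\ell$ are $O_P(1)$, uniformly in $\ell$. It follows that

$$
\max_\ell\Big|F_\ell-F_{\ell_0}-\gamma\sum_{j=\ell_0}^{\ell-1}\Big(e^u\partial_vF_j-\frac12(\partial_uF_j)^2\Big)\Big|
\tag{4.2}
$$

is negligible.

By a diagonal argument, we now let $\eta\to0$ slowly along the sequence. Then (4.2) and the two differences in Proposition 3.2 are $o_P(1)$ for all rational $u$ and rational $v>0$, with $t=e^u$.

*Step 2: the limiting equation.* Interpolate $F_\ell$ linearly in $s=(\ell-\ell_0)\gamma\in[0,L]$, keeping it constant on the last incomplete step.

Subadditivity and Proposition 2.4 show that $F_{\ell_0}(u,v)=O_P(1)$. Dropping the negative term in (4.2) and using (4.1) gives $\max_\ell F_\ell(u,v)=O_P(1)$. By monotonicity and (4.1), all derivatives in $(u,v)$ of order at most two are then $O_P(1)$, uniformly on compact sets.

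Equation (4.2) now gives equicontinuity in $s$, up to $o_P(1)$. The second-derivative bounds transfer this to $\partial_uF$ and $\partial_vF$. Thus $F$ and these two derivatives are tight for locally uniform convergence on $[0,L]\times\mathbb R\times(0,\infty)$. Every limit point is a $C^1$ solution of

$$
\partial_sF=e^u\partial_vF-\frac12(\partial_uF)^2 .
\tag{4.3}
$$

Without the forcing term $e^u\partial_vF$, differentiating (4.3) in $u$ gives the Burgers equation of [1], for the $T$-transform $G(-e^{-u})=-\partial_uF$.

Take the limit jointly with $\mathcal C_d$, and with $F_{\ell_0}(u,0)$ and $k^{-1}\operatorname{ld}(e^u\Phi_d/z_k)$ for rational $u$. Denote the last two limits by $I(u)$ and $E(u)$. Monotonicity, subadditivity and Proposition 2.4 give

$$
\Lambda(v)\le F(0,u,v)\le\Lambda(v)+I(u),\qquad\mathbb EI(u)\le Ce^{u/(\alpha+1)},\qquad F(L,u,0+)=E(u).
\tag{4.4}
$$

*Step 3: characteristics.* Fix a rational $u_*$ and $v_*>0$. Consider a $C^1$ path ending at $(u(L),v(L))=(u_*,v_*)$, with $\dot v=-e^u$. By (4.3),

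$$
\frac d{ds}F(s,u(s),v(s))=\frac12\dot u^2-\frac12(\dot u-\partial_uF)^2 .
\tag{4.5}
$$

For the lower bound, solve $\dot u=\partial_uF$ backward from $L$. The solution exists on $[0,L]$, because $0\le\partial_uF\le F$ and $F$ is increasing in $u$ and $v$. Put $y=\int_0^Le^{u-u_*}ds\in(0,L]$. Since $u$ is increasing, $e^{u(0)-u_*}\le y/L$. By Cauchy–Schwarz,

$$
y\int_0^L\dot u^2\,ds\ge\Big(\int_0^L\dot u\,e^{(u-u_*)/2}ds\Big)^2\ge4\big(1-\sqrt{y/L}\big)^2 .
$$

Integrating (4.5), using (4.4), and letting $v_*\downarrow0$ gives

$$
E(u_*)\ge\inf_{0<y\le L}\Big\{\Lambda(e^{u_*}y)+\frac2y\big(1-\sqrt{y/L}\big)^2\Big\}.
$$

For the upper bound, fix $y>0$ and take $u(s)=u_*-2\log(1+(L-s)/y)$. Then $\int_0^Le^{u-u_*}ds\le y$ and $\frac12\int_0^L\dot u^2ds\le2/y$. For any rational $u'\ge u(0)$, (4.4) and (4.5) give

$$
E(u_*)\le\Lambda(e^{u_*}y)+\frac2y+I(u').
$$

Along a fixed subsequence, the joint limit law of $E(u_*)$ and $\mathcal C_d$ does not depend on $L$. Let $L\to\infty$, so that we may take $u'\to-\infty$. Both bounds converge to $\Psi(e^{u_*})$, the upper one after minimizing over rational $y$. Monotonicity extends the result to all $t>0$. ∎

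*Proof of Theorem 1.1.* Let $\mathcal C'=2\chi(\alpha)\mathcal C_d/\chi(\alpha+1)$, and define

$$
\nu(y)=k^{-1}\#\{j:\lambda_j(\Phi_d)>y\,\mathcal C'z_k\}.
$$

By monotonicity, Proposition 4.1 holds locally uniformly in $t$. Since $\mathcal C'$ is tight in $(0,\infty)$, we may apply it at $t/\mathcal C'$. This gives, in probability,

$$
\int_0^\infty\frac{t\,\nu(y)}{1+ty}\,dy\longrightarrow(\alpha+1)\big(\chi(\alpha+1)t\big)^{1/(\alpha+1)}=\int_0^\infty\frac{t\,y^{-1/(\alpha+1)}}{1+ty}\,dy .
$$

Pass to a subsequence along which this holds almost surely for rational $t$. The continuity theorem for Stieltjes transforms gives vague convergence of $\nu(y)\,dy$. Since $\nu$ is monotone, $\nu(y)\to y^{-1/(\alpha+1)}$ for each $y>0$.

Taking $y$ on either side of $1$ shows that $\lambda_k/(\mathcal C'z_k)\to1$. This is the stated asymptotic, because $z_k\sim a(n/d)k^{-\alpha-1}$. The remaining claims follow from Lemma 3.1(3). ∎

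### 4.1 Location of the Break

*Proof of Theorem 1.2.* By passing to subsequences and using Theorem 1.1, we may assume $\tau\le\bar\tau<\infty$. The upper bound is in (2.3).

For the lower bound, fix $\varsigma>0$ and a large integer $A$. Put $k'=Ak$, and use $k'$ in place of $k$ in the definitions of $R$, $\gamma$ and the window. Take

$$
J=\Big\lfloor\frac d{A(1+\bar\tau)}\Big\rfloor,\qquad\beta=\frac1J,\qquad\Pi=P^\perp_{\lceil\eta R\rceil},\qquad M=2 .
$$

This window is admissible by Lemma 2.1, and $J\gamma\le1$. For large $A$ we also have $\epsilon J\le1/4$.

Let $Y_\ell^{\rm mid}=k'^\alpha\Pi Q_\ell^{\rm mid}\Pi$ and $\bar Y=Y^{\rm mid}_{\ell_0}$. By Lemma 3.1(2), (2.2) and (2.3), there are $\eta>0$ and $c\in(0,1/8)$, independent of $A$, such that $\operatorname{ld}(\bar Y)\ge4ck'$ with probability at least $1-\varsigma$.

Put $e_\ell=\|Y_\ell^{\rm mid}-\bar Y\|_1/(Jk')$. By Lemma 3.1(1), for large $A$ we have $\sum_\ell e_\ell\le c/2$ with probability at least $1-\varsigma$.

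Define

$$
G_\ell=\frac1{k'}\operatorname{ld}\Big(X_\ell+\frac{d-\ell}J\bar Y\Big),\qquad B_\ell=I+\frac{d-\ell-1}J\bar Y,\qquad\tilde G_\ell=\frac1{k'}\log\det(B_\ell+\Sigma_\ell).
$$

Since $Y_\ell\succeq Y_\ell^{\rm mid}$, concavity gives $\tilde G_\ell\ge(1-\epsilon)G_\ell-e_\ell$. With $t=1$ in Proposition 2.5, we also have $N_\ell/k'\le\tilde G_\ell$ and $\max_\ell(G_\ell+\tilde G_\ell)=O_P(1)$.

The function $x-\gamma x^2/2$ is increasing on $[0,1/\gamma]$. Hence, with probability tending to one, at every step of the window,

$$
G_{\ell+1}\ge G_\ell-\epsilon G_\ell-\frac\gamma2G_\ell^2-e_\ell+\frac{\Delta_\ell}{k'} .
$$

Sum this inequality from the last layer at which $G_\ell\ge4c$. In the first step, the terms containing $\epsilon$ and $\gamma$ are $o_P(1)$. In all later steps together they are at most $4c\,\epsilon J+8c^2\gamma J\le2c$. Thus $G_d\ge c$, and so

$$
\operatorname{ld}(\Phi_d/z)\ge cAk
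\tag{4.6}
$$

with probability at least $1-3\varsigma$.

Here $1/z\le C_{\bar\tau}A^{\alpha+1}k^\alpha$. For any integer $A'$,

$$
\operatorname{ld}(\Phi_d/z)\le\sum_{j\le k}\log\Big(1+\frac{\lambda_j}z\Big)+\frac{A'k\lambda_k}z+\sum_{j>A'k}\frac{\lambda_j}z .
$$

By (2.3), the first sum has mean at most $C_{\bar\tau}k\log A$. The last sum has mean at most $k$ if $A'$ is large in terms of $A$.

For large $A$, these two sums total at most $cAk/2$ with probability at least $1-\varsigma$. Comparing with (4.6) gives $\lambda_k\ge cAz/(2A')\ge c'k^{-\alpha}$ with probability at least $1-4\varsigma$. ∎

### 4.2 The Toy Random-Feature Model

*Proof of Corollary 1.3.* Diagonalizing $\Phi_d$ gives

$$
\mathcal E_m=\frac{\sigma^2}m\operatorname{Tr}\Phi_d\Big(\Phi_d+\frac{\sigma^2}mI\Big)^{-1}.
$$

Take $k=\lceil(\epsilon nm/\sigma^2)^{1/(\alpha+1)}\rceil$. Then (1.2) and the extra condition for $D=1$ hold, $\tau\to\infty$, and $z_k\sim\sigma^2/m$.

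The function $u\mapsto k^{-1}\operatorname{ld}(e^u\Phi_d/z_k)$ is convex. Proposition 4.1 may therefore be differentiated in $u$, locally uniformly. This shows that the trace above is $(1+o_P(1))\,k\,(2\chi(\alpha)\mathcal C_d)^{1/(\alpha+1)}$. Substituting $k$ and $\epsilon n\to a/T$ gives the result. ∎

## 5 Discussion

The eigenvalue repulsion found for linear networks in [1] changes the spectral exponent of a nonlinear network. The eigenvector dynamics can be handled because, at large $\tau$, the forcing changes little during the memory time of the relevant eigenvalues, once $o(k)$ directions are removed.

Several questions remain open. At finite $\tau$ we have determined only the order of $\lambda_k$. The low degrees of the forcing should contribute in that regime, so we do not expect (4.3) alone to give the crossover profile. We have also not treated the unshaped ReLU, where the angles between inputs collapse with depth, or non-Gaussian weights. Finally, all results concern initialization, and it would be interesting to know whether the break at $n/d$ survives training.

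## A Moment Estimates for the Hidden Layers

At a fixed $x$, almost surely no preactivation vanishes, so $h_\ell$ is $C^2$ near $x$. Let $\mathsf G_\ell(x)$ be the Gram matrix of $(h_\ell,\partial_1h_\ell,\dots,\partial_Dh_\ell)$ at $x$. It determines $|h_\ell(x)|$ and $g_\ell(x)$. Put

$$
\mathsf r_\ell(x,x')=h_\ell(x')-h_\ell(x)-\nabla h_\ell(x)(x'-x).
$$

**Lemma A.1 (Regularity and Nondegeneracy).** *Fix $q\ge1$ and write $t=|x-x'|$. The following hold uniformly in $x,x'\in U$ and $\ell,\ell'\le d$.*

(a) *We have $\mathbb E|h_\ell(x)|^{\pm q}\le C_q$, $\ \mathbb E|h_\ell(x')-h_\ell(x)|^q\le C_qt^q$, and $\ \mathbb E\|\mathsf G_\ell(x)\|^q\le C_q$.*

(b) *For $x\ne x'$ there is an event $\Omega$, of probability at least $1-Ce^{-cn}$, such that $\mathbb E[(\sin\theta_\ell(x,x'))^{-q};\Omega]\le C_qt^{-q}$.*

(c) *We have $\mathbb E|\mathsf r_\ell(x,x')|^2\le Ct^3$ and $\mathbb E|\mathsf r_\ell(x,x')|^4\le C(t^6+t^5/n)$.*

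(d) *We have $\mathbb E\|\mathsf G_\ell(x)-\mathsf G_{\ell'}(x')\|\le C(t+|\ell-\ell'|/n)^{1/2}$.*

(e) *For interior $x$ and a unit vector $e$, we have $\mathbb P(e^\top g_\ell(x)e<s^2)\le C_qs^q+Ce^{-cn}$. The matrices $\mathsf G_\ell(x)$ are asymptotically tight in the positive definite cone.*

*Proof.* (a) Let $V_\ell$ be $|h_\ell(x)|^2$ or $|h_\ell(x')-h_\ell(x)|^2$. Given $\mathcal F_\ell$, the ratio $V_{\ell+1}/V_\ell$ is an average of $n$ independent variables. Each has mean in $[1-\epsilon,1]$ and is within a factor $2$ of a squared standard Gaussian.

The ratio lies in $[1/2,2]$ except with probability $Ce^{-cn}$. Use Taylor's formula on this event, and Cauchy–Schwarz with chi-square moments off it. For every fixed real $q$, this gives

$$
\mathbb E[(V_{\ell+1}/V_\ell)^q\mid\mathcal F_\ell]\le1+C_q(\epsilon+1/n).
$$

Iteration proves the first two bounds. Fatou's lemma gives the third.

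(b) Let $A_\ell$ be the Gram matrix of $h_\ell(x)$ and $h_\ell(x')$. Then $A_{\ell+1}$ is the sample second moment of $\xi=(\varphi(f(x)),\varphi(f(x')))$, whose second moment $\Sigma$ satisfies $\Sigma\succeq(1-\epsilon)A_\ell$.

We claim that $\Sigma^{-1/2}\xi$ is sub-Gaussian with an absolute constant. A linear form in $\xi$ equals $\sqrt{1-\epsilon}\,G+\sqrt\epsilon\,H$, where

$$
G=b_1f(x)+b_2f(x'),\qquad H=b_1|f(x)|+b_2|f(x')|,\qquad\mathbb E[GH\mid\mathcal F_\ell]=0 .
$$

If $b_1b_2\le0$, then $|H|\le|G|$. Otherwise the sub-Gaussian norm of $H$ is at most a constant times its $L^1$ norm. This proves the claim.

By Bernstein's inequality, $Z_\ell=\Sigma^{-1/2}A_{\ell+1}\Sigma^{-1/2}-I$ has norm at most $1/2$ except with probability $Ce^{-cn}$. Taylor's formula gives

$$
\mathbb E\big[\det(I+Z_\ell)^{-q};\ \|Z_\ell\|\le1/2\ \big|\ \mathcal F_\ell\big]\le1+C_q/n .
$$

Let $\Omega$ be the intersection of these events over all layers. Since $\iota$ is an embedding, $\det A_0\ge ct^2$. Hence $\mathbb E[(\det A_\ell)^{-q};\Omega]\le C_qt^{-2q}$. Now use $\det A_\ell=|h_\ell(x)|^2|h_\ell(x')|^2\sin^2\theta_\ell$ and (a).

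(c) The Taylor remainders of $f$ and $|f|$ at $x$ are, respectively,

$$
G=\langle\mathbf w,\mathsf r_\ell\rangle,\qquad H=\operatorname{sgn}(f(x))\,G+\Xi,\qquad\text{where }\ \Xi=2|f(x')|\,\mathbf 1\{f(x)f(x')<0\}.
\tag{A.1}
$$

Let $\delta=|h_\ell(x')-h_\ell(x)|$. Enlarging the ambient space if necessary, project $\mathbf w$ onto a four-dimensional space containing $h_\ell(x)$ and $h_\ell(x')$. Write this projection as $\rho\vartheta$, where $\vartheta$ is uniform on $S^3$ and independent of the length $\rho$. Then

$$
\Xi\le2\rho\delta\,\mathbf 1\{|\langle\vartheta,h_\ell(x)\rangle|\le\delta\}.
\tag{A.2}
$$

Hence $\mu_j:=\mathbb E[\Xi^j\mid\mathcal F_\ell]\le C_j\delta^{j+1}/|h_\ell(x)|$. By (a), $\mathbb E\mu_j^q\le Ct^{q(j+1)}$.

Put $V_\ell=|\mathsf r_\ell|^2$. Then $V_{\ell+1}$ is the average of $n$ copies of $(\sqrt{1-\epsilon}\,G+\sqrt\epsilon\,H)^2$, and $G,H$ are conditionally orthogonal by symmetry. Therefore

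$$
\mathbb E[V_{\ell+1}\mid\mathcal F_\ell]\le(1+\epsilon)V_\ell+2\epsilon\mu_2,\qquad\operatorname{Var}(V_{\ell+1}\mid\mathcal F_\ell)\le\frac Cn(V_\ell^2+\epsilon^2\mu_4).
$$

In particular,

$$
\mathbb EV_{\ell+1}^2\le(1+C\epsilon+C/n)\,\mathbb EV_\ell^2+C\epsilon t^6+C\epsilon^2t^5/n .
$$

Iterate the first and last inequalities, starting from $V_0\le Ct^4$.

(d) The matrix $\mathsf G_{\ell+1}(x)$ is the average of $n$ copies of $\varphi'(f(x))^2\,\mathbf v\mathbf v^\top$, where $\mathbf v=(f(x),\nabla f(x))$. Since $\varphi'^2=1+2\sqrt{\epsilon(1-\epsilon)}\operatorname{sgn}$, symmetry shows that $\mathsf G_\ell(x)$ is a martingale in $\ell$. By (a), its increments have mean square at most $C/n$. This controls the change of layer.

For the change of input, use

$$
(\nabla h_\ell(x)-\nabla h_\ell(x'))(x''-x')=\mathsf r_\ell(x',x'')-\mathsf r_\ell(x,x'')+\mathsf r_\ell(x,x').
$$

Choose $x''\in U$ at distance comparable to $t$ from $x'$, in each coordinate direction. Then (c) gives $\mathbb E\|\nabla h_\ell(x)-\nabla h_\ell(x')\|^2\le Ct$. Combine this with (a).

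(e) Let $x'\to x$ in direction $e$ in (b), and use Markov's inequality and Fatou's lemma. For tightness, restrict to $\|g_\ell(x)\|\le K^2$ and take a union bound over an $(s/2K)$-net of unit vectors, with $q>D$. This controls the least eigenvalue of $g_\ell(x)$. The remaining bounds come from (a). ∎

*Proof of Lemma 2.1.* The first bound follows from Lemma A.1(a). On each cube, approximate $h_\ell$ and $|f|$ by their first-order Taylor polynomials at the center. Lemma A.1(c), (A.1) and the bound on $\mu_2$ give the second bound.

For the fourth moment, let $G_i$ and $\Xi_i$ be the terms in (A.1) at $x_i$. Then

$$
|P_\varrho^\perp\mathbf a|^2\le\frac2m\sum_i(G_i^2+\Xi_i^2).
$$

Since $\varrho\le n$, Lemma A.1(c) gives $\mathbb EG_i^4\le C\varrho^{-6}$. Also $\mathbb E[\Xi_i^4\mid\mathcal F_0]\le C\varrho^{-5}$. Pairs of indices in the same cube therefore contribute at most $C\varrho^{-5}(m^{-1}+\varrho^{-D})\le C\varrho^{-6}$.

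Now let $x_i,x_j$ lie in cubes with distinct centers $c,c'$. Use (A.2) in a space containing all four feature vectors, and let $\delta$ be the larger of the two increments. The projection of $\vartheta$ onto a plane is uniform on the unit disk. Hence

$$
\mathbb E[\Xi_i^2\Xi_j^2\mid\mathcal F_\ell]\le C\delta^4\min\Big\{1,\frac{\delta^2}{|h_\ell(c)|\,|h_\ell(c')|\sin\theta_\ell(c,c')}\Big\}.
$$

By Lemma A.1(a,b), the expectation given the sample is at most $C\varrho^{-6}|c-c'|^{-1}+Ce^{-cn}$. The average of $|c-c'|^{-1}$ over pairs of distinct cubes is at most $C\kappa_\varrho$. This proves the last bound. ∎

## B Calculations for the Intermediate Degrees

*Proof of Lemma 3.1.* Let $q_\ell(x,x')$ be $R^3$ times the kernel of the middle part. Thus $k^\alpha Q_\ell^{\rm mid}=\frac km[q_\ell(x_i,x_j)]$. For a Gram matrix $\mathsf G$, with associated norm $r$ and metric $g$, define

$$
\mathsf K_{\mathsf G}(y)=\frac{r^2}{2\pi^{3/2}}\int_{1/M}^Ms^{-5/2}e^{-s\,y^\top gy}\,ds,\qquad y\in\mathbb R^D .
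$$

*Step 1: the local kernel.* By Lemma A.1(a,c),

$$
R^2\sin^2\theta_\ell(x,x+y/R)-y^\top g_\ell(x)y\to0
$$

in probability. The asymptotics of $c_j$ then give

$$
q_\ell(x,x+y/R)-\mathsf K_{\mathsf G_\ell(x)}(y)\to0
\tag{B.1}
$$

in probability, uniformly in $x$, $\ell$ and bounded $y$. Moreover,

$$
0\le q_\ell(x,x')\le C_M|h_\ell(x)|\,|h_\ell(x')|\,e^{-R^2\sin^2\theta_\ell(x,x')/M}.
$$

Thus both terms in (B.1) have bounded fourth moments. By Lemma A.1(b,e), both have second moments at most

$$
C_M(1+|y|)^{-D-1}+C_Me^{-cn}.
\tag{B.2}
$$

*Step 2: change of layer.* Separating the diagonal entries and changing variables gives

$$
k^{-1}\mathbb E\|k^\alpha(Q_\ell^{\rm mid}-Q^{\rm mid}_{\ell'})\|_2^2\le C\iint\mathbb E\big[(q_\ell-q_{\ell'})^2(x,x+y/R)\big]\,dx\,dy+O(k/m).
$$

The integral is over $x,x+y/R\in U$. By (B.2), large $y$ contribute arbitrarily little. For bounded $y$, use (B.1), Lemma A.1(d) and uniform integrability. The right side therefore vanishes as $|\ell-\ell'|/n\to0$.

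For $A,A'\succeq0$ and an orthogonal projection $P$,

$$
\|A-A'\|_1\le2\sqrt{\operatorname{rank}P}\,\|A-A'\|_2+\operatorname{Tr}(I-P)(A+A').
$$

Take $P$ to project onto $\mathcal L_{\lceil bR\rceil}$, apply Lemma 2.1, and then let $b\to\infty$. This proves part 1.

*Step 3: comparison with a block matrix.* Divide $U$ into $b^D$ cubes, with $b$ fixed. Define $\tilde A$ to have entries $\frac km\mathsf K_{\mathsf G_\ell(c)}(R(x_i-x_j))$ when $x_i,x_j$ lie in the same cube with center $c$, and zero otherwise. This matrix is positive semidefinite. Put $A=k^\alpha Q_\ell^{\rm mid}$.

Repeat Step 2, now using the spatial part of Lemma A.1(d). For bounded $y$, the set of $x$ for which $x$ and $x+y/R$ lie in different cubes has vanishing measure. Hence

$$
\lim_{b\to\infty}\limsup\ k^{-1}\,\mathbb E\big[\|A-\tilde A\|_2^2+|\operatorname{Tr}(A-\tilde A)|\big]=0 .
$$

By (B.2), $\|A\|_2^2$ and $\|\tilde A\|_2^2$ have mean $O(k)$, uniformly in $b$. The derivative of $v\lambda-\log(1+v\lambda)$ lies in $[0,v^2\lambda]$. The Hoffman–Wielandt inequality therefore gives

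$$
|\operatorname{ld}(vA)-\operatorname{ld}(v\tilde A)|\le v|\operatorname{Tr}(A-\tilde A)|+v^2\|A-\tilde A\|_2\big(\|A\|_2+\|\tilde A\|_2\big).
$$

So it suffices to compute $\operatorname{ld}(v\tilde A)$ and then let $b\to\infty$.

*Step 4: the spectrum of a block.* Condition on the weights, and consider the block $\tilde A_c$ of a cube $U_c$. Write $\mathsf K$ for its kernel. By Lemma A.1(e), we may assume that $\mathsf G_\ell(c)$ lies in a compact subset of the positive definite cone.

Expand $k^{-1}\operatorname{Tr}\tilde A_c^{\,j}$ as a sum over cycles. Tuples with $j'<j$ distinct indices have total mean $O((k/m)^{j-j'})$. For tuples with distinct indices, rescaling the differences by $R$ gives a convolution. Pairs of tuples that share an index contribute $O(1/m)$ to the variance. Thus, for every $j\ge1$,

$$
k^{-1}\operatorname{Tr}\tilde A_c^{\,j}=\frac1{(2\pi)^D}\int_{U_c}\int_{\mathbb R^D}\big(p(x)\widehat{\mathsf K}(\xi)\big)^j\,d\xi\,dx+o_P(1).
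$$

These are the moments of the finite measure $k^{-1}\sum_i\lambda_i\delta_{\lambda_i}$, and the limiting measure has bounded support. The method of moments therefore lets us integrate the bounded continuous function $\log(1+v\lambda)/\lambda$.

Sum over the cubes and let $b\to\infty$, using Lemma A.1(d,e). This gives the first assertion of part 2, with

$$
\Lambda_{M,\ell}(v)=\int_U\phi_M(x,\mathsf G_\ell(x))\,dx,\qquad\phi_M(x,\mathsf G)=\frac1{(2\pi)^D}\int\log\big(1+vp(x)\widehat{\mathsf K}_{\mathsf G}(\xi)\big)\,d\xi .
$$

Uniform integrability in this step follows from $\phi_M\le vp\,\mathsf K_{\mathsf G}(0)\le C_Mvr^2$.

*Step 5: the constant.* As $M\to\infty$, the Gaussian Fourier transform gives

$$
\widehat{\mathsf K}_{\mathsf G}(\xi)\ \uparrow\ b_D\,r^2(\det g)^{-1/2}(\xi^\top g^{-1}\xi)^{-(D+3)/2}.
$$

Using $\int_0^\infty\log(1+y^{-\alpha})\,dy=\pi/\sin(\pi/\alpha)=\alpha\chi(\alpha)^{1/\alpha}$, we obtain

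$$
\phi_M\ \uparrow\ \phi_\infty=\alpha\chi(\alpha)^{1/\alpha}\,\frac{\omega_D}{(2\pi)^D}\,(vb_D\,p\,r^2)^{1/\alpha}(\det g)^{(1-1/\alpha)/2}.
$$

The integral of $\phi_\infty(x,\mathsf G_\ell(x))$ over $U$ is $\alpha(\chi(\alpha)\mathcal C_\ell v)^{1/\alpha}$. By Dini's theorem the convergence is locally uniform on the positive definite cone. By Lemma A.1(a), $\phi_\infty(x,\mathsf G_\ell(x))$ has bounded moments of every order. Together with Lemma A.1(e), this proves the limit in part 2.

These moment bounds also give tightness of $\Lambda_{M,\ell}(v)$ and $\mathcal C_\ell$. For their reciprocals, fix a large compact subset of the cone. By Lemma A.1(e) and Markov's inequality, with probability close to one, $\mathsf G_\ell(x)$ lies in this subset on at least half of $U$. The functions $\phi_M$ and $\phi_\infty$ are bounded below there.

Finally, if $|\ell-\ell'|/n\to0$, then Lemma A.1(d) and uniform integrability give $\mathbb E|\mathcal V_\ell-\mathcal V_{\ell'}|\to0$. This proves part 3. ∎
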